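# Monotone Single-Index Bandits: Angles, Ties, and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits with $L$ arms, where the mean reward of each arm is its own unknown monotone function of its own unknown linear index of a $d$-dimensional context. We ask how the angle between the indices affects regret. Without a margin condition, the best available guarantees for monotone or Lipschitz links have order $T^{2/3}$. We show that this exponent is caused by nearly parallel indices. If the indices are separated by an angle $\theta$, and the context and its score are sub-Gaussian, the minimax regret for fixed $L$ is
$$\widetilde\Theta\Big(\sqrt{dT}+\min\big\{\sqrt{T/\theta},\;T^{2/3}\big\}\Big).$$
The links may have jumps and flat parts. One policy attains this rate without knowing the angle or the context distribution. For $\theta\le 1/L$ and long horizons we also determine the dependence on $L$: the rate is $\widetilde\Theta(L\sqrt{T(d+1/\theta)})$. The main tool is an anti-concentration inequality for ties between arms, obtained by applying Stein's identity to decision regions. With a known score and nondegenerate Lipschitz links, a Stein warm start gives $\widetilde O(\sqrt T)$ regret in polynomial time.

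## 1 Introduction

Single-index models let a contextual bandit learn nonlinear rewards without paying exponentially for the dimension of the context. In the formulation of Arya, Bhattacharjee and Sriperumbudur (2026), arm $i$ has mean reward $f_i(x^\top\beta_i)$, and both the index $\beta_i$ and the link $f_i$ belong to that arm. Their regret analysis adds up the estimation errors of the individual arms. To seek a $\sqrt T$ rate, they assume that all arms share one link.

Arm-specific indices introduce a quantity that arm-by-arm analyses do not see: the angle between $\beta_i$ and $\beta_j$. We ask whether this angle affects the regret. For monotone links, it determines the entire nonparametric part of the minimax rate. At any fixed positive angle that part is of order $\sqrt T$ up to logarithms, even for unrelated and discontinuous links.

To see why, take two arms and cut the reward range into $K$ levels. By monotonicity, each level of each arm is a slab in context space. If both arms fall in level $k$ with probability $P_k$, that level behaves like a two-armed bandit and costs about $\sqrt{TP_k}$. With parallel indices, $\sum_k\sqrt{P_k}$ can equal $\sqrt K$. With orthogonal indices and Gaussian contexts, $P_k$ is a product of two marginal probabilities, and Cauchy–Schwarz gives $\sum_k\sqrt{P_k}\le1$ for every $K$.

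Several works treat neighbouring models. Ma and Cai (2025) allow arm-specific indices and rank-monotone responses. For $s$-smooth links and margin exponent $\alpha$, they obtain the rate $T^{1-(1+\alpha)s/(2s+1)}+T(d/T)^{(1+\alpha)/2}$ under nondegeneracy conditions. This is below $\sqrt T$ when the margin is strong enough, but at $\alpha=0$ it exceeds $\sqrt T$ for every $s$. Chatterjee and Sen (2021) study isotonic rewards of a scalar context. Dey et al. (2026b) study rewards that are monotone in $r$ common projections, and obtain $T^{(r+1)/(r+2)}$, or $T^{2/3}$ under entire monotonicity. None of these rates involves the angle.

Faster rates are known when the monotone link is shared, since the best arm then does not depend on the link (Kang et al., 2025; Arya and Ong, 2026). For a shared non-monotone link, Dey et al. (2026a) obtain $T^{2/3}$. In offline policy learning, monotone rules in two known covariates can be learned at a rate near $n^{-1/2}$ (Mbakop and Tabord-Meehan, 2021; Kitagawa et al., 2021). This is the closest precedent for our exponent. It assumes overlap, however, and explore-then-commit turns it into regret $T^{2/3}$.

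Our policy must therefore confine exploration to contested reward levels while learning one index across all levels. Its allocation rule modifies inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Its forecasts combine defensive forecasting (Chernov et al., 2010) with experts that may abstain (Freund et al., 1997).

### Contributions

- **Geometry of ties.** Separated indices force a margin condition on the index scale, whatever the monotone links are. It follows that the square roots of the tie probabilities sum to $\widetilde O(\theta^{-1/2})$ (Section 5).
- **Angle-adaptive regret.** One policy has regret $\widetilde O(L\sqrt{dT}+\min\{L\sqrt{T/\theta},(LT)^{2/3}\})$ for all $\theta$ simultaneously. Its running time is polynomial for fixed $d$. Under further assumptions, a Stein version is polynomial in $d$ too (Section 6).
- **Matching lower bounds.** The angle term is necessary even with known indices. At long horizons, no finite order of smoothness reduces it. Unknown indices cost $\widetilde\Omega(L\sqrt{dT})$. A common Lipschitz link cannot replace monotonicity (Section 7).

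**Notation.** We write $[L]=\{1,\dots,L\}$ and $u_+=\max\{u,0\}$. The history through round $t$ is $\mathcal F_t$. In upper bounds, $C$ depends only on the constant $\sigma$ below and may change between occurrences. A tilde hides powers of $\log T$.

## 2 Problem Setup

Let $d\ge2$ and $T\ge L\ge2$. In round $t$ the learner sees $X_t\in\mathbb R^d$, chooses $a_t\in[L]$, and receives
$$Y_t=f_{a_t}(X_t^\top\beta_{a_t})+\varepsilon_t .$$
The unit vectors $\beta_i$ and the links $f_i$ are unknown.

**Assumption 1 (Model assumptions).**

- **(M1) Covariates.** Each $X_t$ is drawn independently of the past from a positive $C^1$ density $p$ on $\mathbb R^d$, with score $S=-\nabla\log p$. For some $\sigma\ge1$ and all $v\in\mathbb R^d$, both $\mathbb Ee^{v^\top X}$ and $\mathbb Ee^{v^\top S(X)}$ are at most $e^{\sigma^2\|v\|^2/2}$.
- **(M2) Noise.** $\mathbb E[e^{u\varepsilon_t}\mid\mathcal F_{t-1},X_t,a_t]\le e^{u^2/2}$ for all real $u$.
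- **(M3) Links.** Each $f_i:\mathbb R\to[0,1]$ is nondecreasing.
- **(M4) Separation.** For some $\theta\in[0,1]$, $\beta_i^\top\beta_j\le\cos\theta$ whenever $i\ne j$.

**Remark 1.** (i) Arya et al. (2026) also assume sub-Gaussian contexts and scores. We need to know $S$ only in Corollary 2. The standard Gaussian satisfies (M1) with $\sigma=1$. (ii) A nonincreasing link is covered by reversing its index. Links may be constant, so the indices need not be identifiable. (iii) Opposite indices are allowed. At $\theta=0$, (M4) is vacuous and we read $1/\theta=\infty$.

Put
$$g_i(x)=f_i(x^\top\beta_i),\qquad g^*=\max_i g_i,\qquad M_i=\max_{j\ne i}g_j,\qquad \gamma_i=|g_i-M_i|.$$
Thus $\gamma_i$ is small when arm $i$ is nearly tied for first place. The regret is $R_T=\sum_{t\le T}\{g^*(X_t)-g_{a_t}(X_t)\}$. We write $\mathfrak R(T,d,L,\theta)$ for the minimax value of $\mathbb ER_T$ under Assumption 1, with $\sigma$ fixed. All proofs are in the Supplement.

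## 3 Algorithm

The policy SLATE (Staircase Learning with Adaptive Tie Exploration) takes a finite set $\mathcal V_i$ of candidate unit vectors for each arm. Its parameters are
$$\ell=10^6\log T,\qquad D=\ell+\max_i\log|\mathcal V_i|,\qquad \eta=\sqrt{D/T}.$$
The numerical constant is not optimized. The *scales* are $\mathcal D=\{1,\tfrac12,\dots,\Delta_0\}$, where $\Delta_0=2^{-\lceil(\log_2T)/2\rceil}$. A *cell* is a triple $c=(i,\Delta,k)$ with $i\in[L]$, $\Delta\in\mathcal D$ and $k\in\{0,\dots,1/\Delta\}$.

**Forecasts.** Let
$$\mathcal G=\big(T^{-1}\mathbb Z\cap[-T,T]\big)\times\big(\tfrac{\Delta_0}{8}\mathbb Z\cap[0,1]\big),$$
so that $|\mathcal G|\le T^9$. A *staircase* $h$ for arm $i$ consists of a type, a direction $v\in\mathcal V_i$, and a set of corners $Q\subset\mathcal G$. Its value, and its *stake* against a forecast $y$, are
$$\begin{aligned}
\text{lower:}\quad&h(x)=\max\{y':(\tau,y')\in Q,\ \tau\le v^\top x\},&&\zeta_h(x,y)=\tfrac13(h(x)-y)_+,\\
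\text{upper:}\quad&h(x)=\min\{y':(\tau,y')\in Q,\ \tau\ge v^\top x\},&&\zeta_h(x,y)=-\tfrac13(y-h(x))_+,
\end{aligned}$$
with $\max\emptyset=0$ and $\min\emptyset=1$. The prior $\nu$ chooses the type and direction uniformly. It includes each corner independently with probability $1/(|\mathcal G|+1)$.

Write $\zeta_{t,h}=\zeta_h(X_t,\hat y_{t,i})$, and define the wealth
$$W_{t,i}(h)=\exp\sum_{r\le t:\,a_r=i}\Big\{\zeta_{r,h}(Y_r-\hat y_{r,i})-\tfrac32\zeta_{r,h}^2\Big\}.$$
The forecast $\hat y_{t,i}$ is the smallest solution $y\in[0,1]$ of
$$\sum_h\nu(h)W_{t-1,i}(h)\,\zeta_h(X_t,y)=0.\tag{1}$$
A solution exists because the left side is continuous, nonnegative at $0$ and nonpositive at $1$.

**Algorithm 1 (SLATE).** Set $b_c=0$ for every cell. In each round $t$:

1. Compute the forecasts from (1), and choose a leader $A_t\in\arg\max_i\hat y_{t,i}$.
2. For every $i\ne A_t$ and $\Delta\in\mathcal D$ with $\hat y_{t,i}+\Delta\ge\hat y_{t,A_t}$, the cell $c=(i,\Delta,\lfloor\hat y_{t,i}/\Delta\rfloor)$ submits a bid with
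$$\text{height }\ \hat y_{t,i}+\Delta\qquad\text{and size }\ \frac1\Delta\Big(\frac{\ell}{\sqrt\ell+b_c}+\eta\Big).$$
3. Accept bids in decreasing order of height until none remain or the accepted mass reaches $1/2$. The last bid may be accepted in part. Let $z_{t,c}$ be the mass accepted from $c$, or zero if $c$ did not bid.
4. For $i\ne A_t$, let $p_{t,i}$ be the total mass accepted from the cells of arm $i$. Give the remaining probability to $A_t$.
5. Draw $a_t\sim p_t$, observe $Y_t$, update the wealths, and add $\Delta z_{t,c}$ to $b_c$ for every $c=(i,\Delta,k)$.

The counter $b_c$ records what a cell has spent on exploration. The first term in the bid size pays for learning the link at that level, and the second pays for learning the index. The angle appears nowhere in the algorithm.

## 4 Finite-Sample Control of the Forecasts

A global bound on squared prediction error would charge for every level of the link. We need a bound that charges only for levels selected afterwards. Call a lower staircase for arm $i$ *valid* if $h(X_t)\le g_i(X_t)$ for all $t\le T$. Call an upper staircase valid if the reverse inequalities hold.

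**Proposition 1 (One-sided oracle inequality).** *Under (M2) and (M3), with probability at least $1-2L/T^2$, every arm $i$ and every valid staircase $h$ with corner set $Q$ satisfy*
$$\sum_{t\le T}p_{t,i}\,\zeta_{t,h}^2\le4\big\{\log|\mathcal V_i|+9(|Q|+1)\log T\big\}.$$

The direction is paid for once, however many corners are used. This is why the dimension and the angle enter the regret additively.

## 5 Anti-Concentration of Ties

**Proposition 2 (Margin on the index scale).** *Assume (M1), (M3) and (M4) with $\theta>0$, and put $\Lambda=\sigma(1+\sqrt{2\log L})/\theta$. For every arm $i$, every nondecreasing $\psi:[0,1]\to[-\infty,\infty]$, and every real interval $I$ of length $w$,*
$$\mathbb P\{\psi(M_i(X))-X^\top\beta_i\in I\}\le\Lambda w .$$

When $\psi$ is an inverse of $f_i$, this says that a small change in the index of arm $i$ rarely changes whether that arm wins. It is not the usual margin condition, since the reward gap may be arbitrarily small everywhere.

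The proposition is related to Nazarov's inequality (see Chernozhukov et al., 2017) and to the bounds of Belloni et al. (2024) for differences of Gaussian maxima. A Gaussian proof of a Nazarov-type inequality by integration by parts appears in arXiv:2612.24214. Here the density is non-Gaussian and the indices undergo arbitrary monotone transformations.

For a cell $c=(i,\Delta,k)$, define the tie region
$$\mathcal R_c=\big\{x:\ \gamma_i(x)\le3\Delta,\ \ |\lfloor g_i(x)/\Delta\rfloor-k|\le1\big\},\qquad P_c=\mathbb P(X\in\mathcal R_c).$$

**Theorem 1 (Square-root summability of ties).** *Under (M1), (M3) and (M4), for every arm $i$ and scale $\Delta\in\mathcal D$,*
$$\sum_k\sqrt{P_{(i,\Delta,k)}}\le\min\Big\{\frac{C\log^{3/2}T}{\sqrt\theta},\ \sqrt{\frac6\Delta}\Big\}.$$

**Key steps of the proof.** (i) Each reward level corresponds to an interval of index values. (ii) Only $\widetilde O(1/w)$ of these intervals have width above $w$. (iii) By Proposition 2, all the narrower intervals together have tie probability $\widetilde O(w/\theta)$. The factors of $w$ cancel in Cauchy–Schwarz.

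## 6 Finite-time Regret Analysis

### 6.1 Regret Decomposition

Let $\lambda_t$ be the height of the highest bid that is not fully accepted. If there is none, let $\lambda_t=\hat y_{t,A_t}$. Fix an optimal arm $a_t^*$ and put
$$e_{t,i}=|\hat y_{t,i}-g_i(X_t)|,\qquad\gamma_{t,i}=\gamma_i(X_t),\qquad u_t=(g^*(X_t)-\lambda_t)_+.$$
The three sources of regret are exploration at ties, forecast errors at ties, and overlooked optimal arms:
$$\begin{aligned}
\mathrm I_t&=\sum_{c=(i,\Delta,k)}\Delta z_{t,c}\,\mathbf 1\{e_{t,i}\le\Delta,\ \gamma_{t,i}\le3\Delta\},\\
\mathrm{II}_t&=\sum_ip_{t,i}e_{t,i}\,\mathbf 1\{\gamma_{t,i}\le3e_{t,i}\},\\
\mathrm{III}_t&=u_t\,\mathbf 1\{a_t^*\ne A_t,\ \gamma_{t,a_t^*}\le3u_t\}.
\end{aligned}$$

**Proposition 3 (Regret decomposition).** *In every round, $r_t=\sum_ip_{t,i}\{g^*(X_t)-g_i(X_t)\}$ satisfies*
$$r_t\le15(\mathrm I_t+\mathrm{II}_t+\mathrm{III}_t),\qquad\text{and}\qquad\sum_{c=(i,\Delta,k)}\Delta z_{t,c}\le\mathrm I_t+\mathrm{II}_t+\mathrm{III}_t .$$

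The second inequality prevents false ties from inflating the counters $b_c$ and suppressing later exploration.

### 6.2 Regret Bounds

**Theorem 2 (Regret of SLATE).** *Suppose Assumption 1 holds. Let each $\mathcal V_i$ be deterministic and contain a vector within distance $\epsilon_i$ of $\beta_i$, where $\epsilon_i\ge1/T$. Let $L_f\in(0,\infty]$ be a Lipschitz constant for the links. Then*
$$\mathbb ER_T\le C\log^3T\,\bigg[L\sqrt{T\big(1+\max_i\log|\mathcal V_i|\big)}+\min\Big\{L\sqrt{T/\theta},\,(LT)^{2/3}\Big\}+T\sum_i\min\Big\{\epsilon_i,\frac{L_f\epsilon_i^2}{\theta}\Big\}\bigg].$$
*The policy uses $\mathrm{poly}(T,d)\sum_i|\mathcal V_i|$ arithmetic operations.*

The sphere has a $1/T$-net with at most $(3T)^d$ points. Using it for every arm gives the main upper bound.

**Corollary 1 (Adaptation to the angle).** *There is a policy depending only on $(T,d,L)$ such that, for every $\theta\in[0,1]$ and every instance satisfying Assumption 1,*
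$$\mathbb ER_T\le C\log^3T\,\Big[L\sqrt{dT}+\min\big\{L\sqrt{T/\theta},\,(LT)^{2/3}\big\}\Big].$$

For Lipschitz links and $\theta>0$, the index error enters Theorem 2 quadratically. A warm start of order $\sqrt T$ is therefore enough. We use the Stein estimator of Yang et al. (2017), which also underlies the policy of Arya et al. (2026).

**Corollary 2 (Polynomial time with a known score).** *Suppose also that $\theta>0$, $S$ is known, $L_f<\infty$, and $\mathbb Ef_i'(X^\top\beta_i)\ge\mu>0$ for all $i$. Pull each arm $\lceil\sqrt{dT}\rceil$ times, let $\hat\beta_i$ be the normalized average of $Y_tS(X_t)$ over its pulls, and then run SLATE with $\mathcal V_i=\{\hat\beta_i\}$. This takes $\mathrm{poly}(T,d,L)$ operations, and*
$$\mathbb ER_T\le C\,\frac{L_f}{\mu^2\theta}\,L\sqrt{dT}\,\log^3T .$$

## 7 Minimax Lower Bounds

The lower bounds use $X_t\sim N(0,I_d)$ and independent $N(0,1)$ noise. For an integer $s\ge1$, let $\mathcal H_s$ consist of the smooth functions $\mathbb R\to[0,1]$ whose first $s$ derivatives are bounded by one. Restricted to a compact interval, $\mathcal H_s$ lies in a ball of the Sobolev RKHS of order $s$.

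**Theorem 3 (Cost of the links).** *There is $c_s>0$, depending only on $s$, such that the following hold for every policy, even one that knows the indices.*

*(a) If two indices make an angle $\theta\in[0,1]$, there are nondecreasing links in $\mathcal H_s$ with*
$$\mathbb ER_T\ge c_s\min\{\sqrt{T/\theta},\,T^{(s+1)/(2s+1)}\}.$$

*(b) Suppose $0<\theta\le1/L$, $T\ge L(L/\theta)^{2s+1}$, and $\beta_i=(\cos((i-1)\theta),\sin((i-1)\theta),0,\dots,0)$. There are nondecreasing links in $\mathcal H_s$ with $\mathbb ER_T\ge c_sL\sqrt{T/\theta}$.*

*(c) If $L=2$ and $\beta_1\perp\beta_2$, there is a common link $f\in\mathcal H_s$, not monotone, with $\mathbb Ef'(X^\top\beta_i)\ge c_s$ and $\mathbb ER_T\ge c_sT^{(s+1)/(2s+1)}$.*

**Remark 2.** The case $\theta=0$, $s=1$ of (a) is the known $T^{2/3}$ bound (see Dey et al., 2026b). Part (c) is a variant of the construction of Rigollet and Zeevi (2010); compare Dey et al. (2026a). We include it to show that Corollary 1 needs monotonicity. It also shows that the $\sqrt T$ rate stated after Theorem 6 of Arya et al. (2026) cannot hold for expected regret uniformly over common Lipschitz links. The bound displayed in that theorem has order $T^{3/4}$ when the exploration probability is $t^{-1/2}$.

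**Theorem 4 (Cost of the indices).** *There are absolute constants $C_1,c>0$ such that, if $d\ge C_1\log^2L\,\log T$ and $T\ge C_1L^2d$, then*
$$\mathfrak R(T,d,L,1)\ge c\,L\sqrt{dT}/\log L .$$

The proof adapts an idea of Diakonikolas et al. (2025) from active learning: selecting points from a Gaussian pool gives little help in finding a rare halfspace.

**Corollary 3 (Minimax regret).**

*(i) For fixed $L$, all $2\le d\le T$, and every $\theta$ for which (M4) is feasible,*
$$\mathfrak R(T,d,L,\theta)=\widetilde\Theta\Big(\sqrt{dT}+\min\{\sqrt{T/\theta},\,T^{2/3}\}\Big).$$

*(ii) If $0<\theta\le1/L$ and $T\ge C_1L^2d+L^4/\theta^3$, then, with constants independent of $L$,*
$$\mathfrak R(T,d,L,\theta)=\widetilde\Theta\Big(L\sqrt{T(d+1/\theta)}\Big).$$

For fixed $L$ and $d\le T^{1/3}$ there are thus three regimes. When $\theta\le T^{-1/3}$, the indices are effectively parallel. When $T^{-1/3}\le\theta\le1/d$, the links cost as much as $1/\theta$ parameters. When $\theta\ge1/d$, learning the indices dominates.

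## 8 Conclusion

In monotone single-index bandits, the inverse angle between the indices acts as the effective dimension of the links. Separated indices give square-root regret without smoothness, a margin condition or a common link. Adapting to the angle costs at most logarithmic factors.

Two questions remain open. We have not determined the dependence on $L$ in general outside the range of Corollary 3(ii). We also do not know whether the rate of Corollary 1 can be attained in time polynomial in $d$, since Corollary 2 has further assumptions and a worse dependence on $\theta$.

# Supplement

Throughout, $B=\sigma\sqrt{6\log T}$. By (M1), $\mathbb P(|v^\top X|>B\|v\|)\le2T^{-3}$ for every $v$.

## A Proof of Section 4

**Proof of Proposition 1.** Fix $i$ and abbreviate $g=g_i(X_t)$, $\hat y=\hat y_{t,i}$ and $\zeta=\zeta_{t,h}$. We have $|\zeta|\le1/3$ and $|g-\hat y|\le1$. Also $e^{v-v^2}\le1+v$ for $v\ge-1/2$. Hence (M2) gives
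$$\mathbb E\big[e^{\zeta(Y_t-\hat y)-3\zeta^2/2}\mid\mathcal F_{t-1},X_t,a_t=i\big]\le e^{\zeta(g-\hat y)-\zeta^2}\le1+\zeta(g-\hat y).$$
Multiply by $\nu(h)W_{t-1,i}(h)$ and sum over $h$. The linear terms cancel by (1), so $\sum_h\nu(h)W_{t,i}(h)$ is a supermartingale starting at one.

Next define
$$W'_{t,i}(h)=\exp\sum_{r\le t}\Big\{\mathbf 1\{a_r=i\}\big(-\zeta_{r,h}\varepsilon_r-\tfrac32\zeta_{r,h}^2\big)+\tfrac12p_{r,i}\zeta_{r,h}^2\Big\}.$$
Given $\mathcal F_{t-1}$ and $X_t$, its multiplicative increment has mean at most $(1-p_{t,i}+p_{t,i}e^{-\zeta^2})e^{p_{t,i}\zeta^2/2}$. This is at most one because $1-e^{-\zeta^2}\ge\zeta^2/2$. Its $\nu$-mixture is therefore also a supermartingale starting at one.

By Markov's inequality, with probability at least $1-2L/T^2$, all $2L$ mixtures are at most $T^2$ at time $T$. On that event, for every $h$,
$$\sum_{t:a_t=i}\{\zeta(g-\hat y)-3\zeta^2\}+\frac12\sum_tp_{t,i}\zeta^2=\log\big(W_{T,i}(h)W'_{T,i}(h)\big)\le2\log\frac{T^2}{\nu(h)}.$$
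If $h$ is valid, every term in the first sum is nonnegative. Finally, $\nu(h)\ge|\mathcal G|^{-|Q|}/(2e|\mathcal V_i|)$, so
$$\log(T^2/\nu(h))\le\log|\mathcal V_i|+9(|Q|+1)\log T.\qquad\square$$

## B Proofs of Section 5

Write $P$ for the law of $X$ and $U_j=x^\top\beta_j$. Since $\nabla p=-Sp$ is integrable, Fubini's theorem gives Stein's identity for sets: for a Borel set $E$, a unit vector $v$ and $h\ge0$,
$$P(E)-P(E+hv)=\int_0^h\mathbb E\big[v^\top S(X)\mathbf 1\{X\in E+rv\}\big]\,dr.\tag{2}$$
In particular, $|P(E)-P(E+hv)|\le\sigma h$.

**Proof of Proposition 2.** By adding a constant to $\psi$ and taking limits, it suffices to treat $I=(0,w]$. Put $\psi_j=\psi\circ f_j$ and
$$A(w)=\{x:\psi_j(U_j)\le U_i+w\text{ for all }j\ne i\}.$$
The probability in question is $P(A(w))-P(A(0))$.

*Translation along $\beta_i$.* With $\rho_j=\beta_i^\top\beta_j$, let
$$A'=A(w)+w\beta_i=\{x:\psi_j(U_j-w\rho_j)\le U_i\text{ for all }j\ne i\}.$$
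By (2), $P(A(w))\le P(A')+\sigma w$. It remains to bound $P(A'\setminus A(0))$.

Let $J=\{j\ne i:\rho_j>0\}$. By monotonicity, a point of $A'$ can violate the $j$th constraint of $A(0)$ only if $j\in J$. We may therefore assume that $J$ is nonempty. For $j\in J$, put
$$\varsigma_j=\sqrt{1-\rho_j^2},\qquad n_j=\frac{\beta_j-\rho_j\beta_i}{\varsigma_j},\qquad\phi_j(u)=\sup\{v:\psi_j(v)\le u\}.$$
Define the extended-real function
$$m(x)=\max_{j\in J}\frac{U_j-\phi_j(U_i)}{\varsigma_j}.$$
On $A'\setminus A(0)$, every $j\in J$ has $U_j-w\rho_j\le\phi_j(U_i)$, and some $j\in J$ has $U_j\ge\phi_j(U_i)$. Since $\rho_j/\varsigma_j\le\cot\theta\le1/\theta$, this set is contained in $\{0\le m\le w/\theta\}$.

*Translation orthogonal to $\beta_i$.* Partition $\{0\le m<\infty\}$ into sets $E_j$ according to the least maximizing index. Moving from $x$ to $x+rn_j$, with $r\ge0$, leaves $U_i$ unchanged. It raises the $j$th term of the maximum by $r$ and the $l$th by $r\,n_l^\top n_j\le r$. Therefore
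$$E_j+rn_j\subset E_j\cap\{m\ge r\}.$$
By this inclusion and (2),
$$P(0\le m<h)\le\sum_j\{P(E_j)-P(E_j+hn_j)\}\le h\sum_j\mathbb E\big[(n_j^\top S)_+\mathbf 1_{E_j}\big]\le h\,\mathbb E\max_j(n_j^\top S)_+ .$$
The last maximum involves at most $L$ sub-Gaussian variables, counting zero, so its mean is at most $\sigma\sqrt{2\log L}$. Let $h\downarrow w/\theta$ and use $\theta\le1$. $\square$

For a fixed arm $i$, let $\tau(y)=\inf\{u:f_i(u)\ge y\}\in[-\infty,\infty]$. This function is nondecreasing on $\mathbb R$.

**Proof of Theorem 1.** There are at most $2/\Delta$ values of $k$, and $\sum_kP_{(i,\Delta,k)}\le3$. Cauchy–Schwarz gives the bound $\sqrt{6/\Delta}$.

Now let $\theta>0$. For $k\in\mathbb Z$, let $\tau_k$ be $\tau(k\Delta)$ clipped to $[-B,B]$. Put $w_k=\tau_{k+1}-\tau_k$, so that $\sum_kw_k\le2B$. Fix an integer $r$ with $|r|\le3$. For $k=0,\dots,1/\Delta$, consider the disjoint events
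$$F_{k,r}=\big\{\lfloor g_i/\Delta\rfloor=k,\ \lfloor M_i/\Delta\rfloor=k+r,\ |U_i|\le B\big\}.$$
With $\psi(y)=\tau_{\lfloor y/\Delta\rfloor-r}$, we have $0\le U_i-\psi(M_i)\le w_k$ on $F_{k,r}$.

Rank the levels by decreasing $w_k$. Every level of rank at least $m$ has $w_k\le2B/m$. By Proposition 2, the corresponding events have total probability at most $2B\Lambda/m$. Hence
$$\sum_{k:\ m\le\operatorname{rank}(k)<2m}\sqrt{P(F_{k,r})}\le\sqrt{m\cdot2B\Lambda/m}=\sqrt{2B\Lambda}.$$
Summing over $m=1,2,4,\dots$ gives $\sum_k\sqrt{P(F_{k,r})}\le C\log^{3/2}T/\sqrt\theta$. Finally,
$$P_{(i,\Delta,k)}\le2T^{-3}+\sum_{|k'-k|\le1}\sum_{|r|\le3}P(F_{k',r}).$$
Take square roots and sum over the at most $4\sqrt T$ levels. $\square$

## C Proofs and Auxiliary Results of Section 6

**Proof of Proposition 3.** Drop the subscript $t$, and write $\Delta_c$ for the scale of cell $c$. The allocation rule has three properties.

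- **(P1)** $p_A\ge1/2$ and $\lambda\ge\hat y_A$. If a cell $c$ of arm $i$ has $z_c>0$, then $\lambda-\hat y_A\le\lambda-\hat y_i\le\Delta_c$.
- **(P2)** If $i\ne A$ and $\hat y_i+\Delta>\lambda$, the bid of arm $i$ at scale $\Delta$ is submitted and fully accepted.
- **(P3)** $\lambda-\hat y_A\le2\sum_c\Delta_cz_c$. Indeed, if the left side is positive, the accepted mass is $1/2$ and (P1) applies.

We also use the following observation. If two distinct arms have means within $\delta$ of $g^*$, then both of them, and $a^*$, have $\gamma\le\delta$.

For a cell $c$ of arm $i$ with $z_c>0$, put $m_c=\max\{\Delta_c,e_i,e_A,u\}$. By (P1), both $g^*-g_i$ and $g^*-g_A$ are at most $3m_c$. Thus $\gamma_i,\gamma_A,\gamma_{a^*}\le3m_c$. Split $Z=\sum_cz_cm_c$ according to the first entry attaining the maximum.

- The terms with $m_c=\Delta_c$ sum to at most $\mathrm I$.
- The terms with $m_c=e_i$ or $m_c=e_A$ sum to at most $\mathrm{II}$, because $\sum_cz_c\le p_A$.
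- In the remaining terms, $m_c=u>e_A$. This forces $a^*\ne A$, since otherwise $u\le e_A$. These terms sum to at most $\mathrm{III}$.

Hence $\sum_c\Delta_cz_c\le Z\le\mathrm I+\mathrm{II}+\mathrm{III}$, which is the second claim.

The arms other than $A$ contribute at most $3Z$ to the regret. If $A\ne a^*$, put $m=\max\{e_A,\lambda-\hat y_A,u\}$. Then $g^*-g_A\le3m$ and $\gamma_A,\gamma_{a^*}\le3m$. Considering the three entries in turn, (P1) and (P3) give $m\le2\,\mathrm{II}+2Z+\mathrm{III}$. Thus $r\le9Z+6\,\mathrm{II}+3\,\mathrm{III}$, which proves the first claim. $\square$

For Theorem 2 we may assume $B\le T$, since otherwise $T\le C$. Choose $v_i\in\mathcal V_i$ with $\|v_i-\beta_i\|\le\epsilon_i$, and put $w_i=B\epsilon_i\ge1/T$. Let $\mathcal E$ be the event that the conclusion of Proposition 1 holds and that
$$|v_i^\top X_t|\le B,\qquad|(v_i-\beta_i)^\top X_t|\le w_i\qquad\text{for all }t,i.$$
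Then $\mathbb P(\mathcal E^c)\le6L/T^2$. Define
$$\omega_{t,i}=f_i(X_t^\top\beta_i+3w_i)-f_i(X_t^\top\beta_i-3w_i).$$
For $c=(i,\Delta,k)$, let
$$\mathcal T_c=\big\{t:\lfloor\hat y_{t,i}/\Delta\rfloor=k,\ \ \Delta/2<e_{t,i}\le\Delta,\ \ \omega_{t,i}\le\Delta/8\big\},\qquad I_c=\Delta^2\sum_{t\in\mathcal T_c}p_{t,i}.$$

**Lemma 1 (Errors within cells).** *On $\mathcal E$, the cells of any one arm satisfy $\sum_c(I_c-\ell/2)_+\le1152D$.*

*Proof.* Fix a set $\mathcal C$ of cells of arm $i$. We construct a lower staircase in direction $v_i$. For each $(i,\Delta,k)\in\mathcal C$, take the multiples $y$ of $\Delta/8$ in $[(k-1)\Delta,(k+2)\Delta]\cap[0,1]$. Include the corner $(\tau_y,y)$, where $\tau_y$ is the least grid abscissa with $f_i(\tau_y-w_i)\ge y$, if one exists.

There are at most $25|\mathcal C|$ corners. The staircase is valid on $\mathcal E$, because $v_i^\top X_t\ge\tau_y$ implies $X_t^\top\beta_i\ge\tau_y-w_i$.

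Let $c=(i,\Delta,k)\in\mathcal C$ and $t\in\mathcal T_c$, and suppose $g_i(X_t)>\hat y_{t,i}$. Take the multiple $y$ of $\Delta/8$ in $(\hat y_{t,i}+\Delta/4,\ \hat y_{t,i}+3\Delta/8]$. Let $\tau'$ be the largest grid abscissa not exceeding $v_i^\top X_t$. Then
$$f_i(\tau'-w_i)\ge f_i(X_t^\top\beta_i-3w_i)\ge g_i(X_t)-\Delta/8\ge y .$$
So $\tau_y$ exists and is at most $\tau'$. It follows that $h(X_t)\ge y$ and $\zeta_{t,h}\ge\Delta/12$.

Symmetrically, form an upper staircase from the largest abscissae with $f_i(\tau+w_i)\le y$. It is valid, and its stake is at most $-\Delta/12$ on the rounds of $\mathcal T_c$ with $g_i(X_t)<\hat y_{t,i}$.

The sets $\mathcal T_c$ of one arm are disjoint. Applying Proposition 1 to both staircases gives
$$\sum_{c\in\mathcal C}I_c\le1152\big\{\log|\mathcal V_i|+9(25|\mathcal C|+1)\log T\big\}\le1152D+|\mathcal C|\,\ell/2 .$$
Take $\mathcal C$ to be the cells of arm $i$ with $I_c>\ell/2$. $\square$

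The next lemma bounds the regret by quantities that do not depend on the actions:
$$n_c=\#\{t:X_t\in\mathcal R_c\},\qquad H=\sum_{\Delta\in\mathcal D}\min\Big\{T\Delta,\ \sum_{i,k}\sqrt{\ell\,n_{(i,\Delta,k)}}\Big\},$$
$$\Omega=\sum_{t,i,\Delta}\Delta\,\mathbf 1\{\omega_{t,i}>\Delta/8,\ \gamma_{t,i}\le3\Delta\}.$$

**Lemma 2 (Pathwise regret).** *On $\mathcal E$, $\sum_tr_t\le C\{H+L\sqrt{DT}\log T+\Omega\}$.*

*Proof.* Write $\mathrm I,\mathrm{II},\mathrm{III}$ for the sums over $t$. If $\lfloor\hat y_{t,i}/\Delta\rfloor=k$, $e_{t,i}\le\Delta$ and $\gamma_{t,i}\le3\Delta$, then round $t$ is counted by $n_{(i,\Delta,k)}$.

*Term I.* A cell $c$ contributes in at most $n_c$ rounds. In such a round let $x_t=\min\{\Delta z_{t,c},\,\ell/(\sqrt\ell+b_c)\}$, using $b_c$ before its update. Then $\Delta z_{t,c}\le x_t+\eta$.

The sum of the earlier $x_r$ is at most $b_c$. The square of this partial sum therefore increases by at most $2b_cx_t+x_t^2\le3\ell$, and so $\sum_tx_t\le\sqrt{3\ell n_c}$. At each scale, the terms $\eta$ total at most $LT\eta$, and the whole contribution is at most $T\Delta$. Hence
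$$\mathrm I\le\sqrt3H+|\mathcal D|L\sqrt{DT}.$$

*Term II.* Errors $e_{t,i}\le\Delta_0/2$ contribute at most $\sqrt T$. Every other error lies in $(\Delta/2,\Delta]$ for one scale $\Delta$, and contributes only if $\gamma_{t,i}\le3\Delta$. Those with $\omega_{t,i}>\Delta/8$ contribute at most $\Omega$. The remaining contribution of a cell is at most
$$\Delta\sum_{t\in\mathcal T_c:\,\gamma_{t,i}\le3\Delta}p_{t,i}\le\sqrt{n_cI_c}\le\sqrt{\ell n_c}+\sqrt{n_c(I_c-\ell/2)_+}.$$
The first inequality holds because the sum of propensities is at most both $n_c$ and $I_c/\Delta^2$.

We have $\sum_kn_{(i,\Delta,k)}\le3T$, and each scale again contributes at most $T\Delta$. Cauchy–Schwarz and Lemma 1 give
$$\mathrm{II}\le H+C|\mathcal D|L\sqrt{DT}+\Omega.$$

*Term III.* Suppose $\mathrm{III}_t>0$ and put $j=a_t^*$. Then $j\ne A_t$ and $u_t\le g_j(X_t)-\hat y_{t,j}=e_{t,j}$. As for Term II, apart from a total contribution of $\sqrt T+\Omega$, we may assume $t\in\mathcal T_c$ for a cell $c=(j,\Delta,k)$.

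Now $\hat y_{t,j}+\Delta\ge g^*(X_t)>\lambda_t$, so the bid of $c$ is fully accepted by (P2). Let $\bar b_c$ be the final value of the counter. Then
$$\Delta^2p_{t,j}\ge\Delta\Big(\frac\ell{\sqrt\ell+\bar b_c}+\eta\Big)\ge u_t\Big(\frac\ell{\sqrt\ell+\bar b_c}+\eta\Big).$$
The contribution of $c$ is consequently at most
$$\frac{I_c}{\ell/(\sqrt\ell+\bar b_c)+\eta}\le\frac{\sqrt\ell+\bar b_c}{2}+\frac{(I_c-\ell/2)_+}{\eta}.$$
There are at most $8L\sqrt T$ cells, and $\sum_c\bar b_c\le\mathrm I+\mathrm{II}+\mathrm{III}$ by Proposition 3. Lemma 1 therefore gives
$$\mathrm{III}\le\tfrac12(\mathrm I+\mathrm{II}+\mathrm{III})+CL\sqrt{DT}+\Omega .$$
Rearrange this inequality, insert the bounds on $\mathrm I$ and $\mathrm{II}$, and apply Proposition 3. $\square$

**Proof of Theorem 2.** We have $\mathbb ER_T=\mathbb E\sum_tr_t$, and $\mathcal E^c$ contributes at most $6$. By Lemma 2 it remains to bound $\mathbb EH$ and $\mathbb E\Omega$.

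*Ties.* Jensen's inequality gives $\mathbb E\sqrt{n_c}\le\sqrt{TP_c}$. By Theorem 1, each scale contributes at most $CL\sqrt{T/\theta}\log^2T$ to $\mathbb EH$. It also contributes at most
$$\min\{T\Delta,\ L\sqrt{6\ell T/\Delta}\}\le(6\ell)^{1/3}(LT)^{2/3},$$
since $\min\{a,b\}\le a^{1/3}b^{2/3}$. There are $O(\log T)$ scales.

*Index error for general links.* For every $y$, the sets $\{f_i(U_i+3w_i)>y\}$ and $\{f_i(U_i-3w_i)>y\}$ differ by a translation of length $6w_i$. Integrating (2) over $y\in[0,1]$ gives $\mathbb E\omega_{t,i}\le6\sigma w_i$. By Markov's inequality, arm $i$ contributes at most $48\sigma|\mathcal D|Tw_i$ to $\mathbb E\Omega$.

*Index error for Lipschitz links.* Let $\theta>0$, and suppose $\omega_{t,i}>\Delta/8$ and $\gamma_{t,i}\le3\Delta$. One of the two consecutive multiples of $\Delta/8$ surrounding $g_i(X_t)$, call it $y$, satisfies
$$f_i(U_i-3w_i)<y\le f_i(U_i+3w_i).$$
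Hence $|\tau(y)-U_i|\le3w_i$. Moreover, $y=(\Delta/8)(\lfloor8M_i/\Delta\rfloor+r)$ for an integer $r$ with $|r|\le25$. For each fixed $r$, $\tau(y)$ is a nondecreasing function of $M_i$. Proposition 2 thus bounds the probability of the event by $51\cdot6\Lambda w_i$.

The event is empty unless $\Delta<48L_fw_i$, and these scales sum to at most $96L_fw_i$. So arm $i$ also contributes at most $CTL_f\Lambda w_i^2$ to $\mathbb E\Omega$. Substituting $w_i=B\epsilon_i$ in the two bounds proves the regret inequality.

*Computation.* Fix a type and a direction. Under $\nu$, the values of the staircase on successive grid intervals form a running maximum, or a running minimum in reverse order. They are therefore a Markov chain of length $O(T^2)$ on $O(\sqrt T)$ states. The wealth is a product of functions of the individual states. A forward–backward recursion, as in Kotłowski et al. (2016), computes the total weight of each possible value at $X_t$. Equation (1) is then an explicit piecewise linear equation. $\square$

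**Proof of Corollary 2.** Let $n=\lceil\sqrt{dT}\rceil$. Stein's identity gives $\mathbb E[g_i(X)S(X)]=\mu_i\beta_i$, where $\mu_i=\mathbb Ef_i'(U_i)\ge\mu$. In particular $\mu\le\min\{L_f,\sigma\}$, so $L_f/\mu^2\ge1/\sigma$. The claim is therefore trivial if $Ln\ge T$.

Otherwise, let $\hat m_i$ be the warm-start average. Its centered summands are martingale differences, and $\mathbb E\|Y_tS(X_t)\|^2\le2d\sigma^2$. Normalization gives $\|\hat\beta_i-\beta_i\|\le2\|\hat m_i-\mu_i\beta_i\|/\mu_i$, with $\hat\beta_i$ any unit vector if $\hat m_i=0$. Thus
$$\mathbb E\|\hat\beta_i-\beta_i\|^2\le\frac{8d\sigma^2}{n\mu^2}.$$
Apply Theorem 2 conditionally on the warm start, with $\epsilon_i=\max\{1/T,\|\hat\beta_i-\beta_i\|\}$. This gives
$$\mathbb ER_T\le Ln+C\log^3T\,\Big[L\sqrt{T/\theta}+\frac{LT\,L_f\,d}{n\mu^2\theta}\Big],$$
which implies the claim. $\square$

## D Proofs and Auxiliary Results of Section 7

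Symbols introduced in this section are local to it. We begin with a standard form of Assouad's argument.

**Lemma 3.** *Consider instances indexed by $\xi\in\{\pm1\}^n$, with a common context law and $N(0,1)$ noise. Suppose that:*

1. *for each $(x,a)$, the mean reward depends on at most one coordinate of $\xi$, and flipping that coordinate changes it by at most $2\Delta$;*
2. *there are disjoint regions $E_j$ of probability at least $\kappa/n$ and arms $i_j$ such that, on $E_j$, every arm other than $i_j$ has regret at least $\Delta/2$ when $\xi_j=1$, and $i_j$ has regret at least $\Delta/2$ when $\xi_j=-1$.*

*If $\Delta\le\frac12\sqrt{n/T}$, every policy has $\mathbb ER_T\ge\kappa\Delta T/8$ on some instance.*

*Proof.* Let $N_j$ count the pulls whose mean depends on $\xi_j$, so that $\sum_jN_j\le T$. Let $\xi^j$ be $\xi$ with coordinate $j$ flipped. The chain rule gives $\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi^j})\le2\Delta^2\mathbb E_\xi N_j$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^j})$ over $\xi$ and $j$ is at most $\Delta\sqrt{T/n}\le1/2$.

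Since $X_t$ is independent of the past, the regret in round $t$ on $E_j$, averaged over $\xi$ and $\xi^j$, is at least
$$\frac\Delta4P(E_j)\{1-\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^j})\}.$$
Sum over $j$ and $t$, and average over $\xi$. $\square$

**Proof of Theorem 3.** We use $G$ pairs of arms and $K$ bumps per pair.

- For (a), take $G=1$ and $K=\lfloor\min\{1/\theta,T^{1/(2s+1)}\}\rfloor$. Relabel and rotate so that $\beta_1,\beta_2$ have the form in (b).
- For (b), take $G=\lfloor L/2\rfloor$ and $K=\lfloor G/\theta\rfloor$.

In both cases $\theta/G\le1/K$ and $T\ge GK^{2s+1}$. If $G>1$, then also $\theta/G\ge1/(2K)$. Put $\Delta=c\sqrt{GK/T}\le cK^{-s}$, where $c$ is a small constant depending on $s$.

*Construction.* For $i<2G$, let $\delta_i=\tan(i\theta)-\tan((i-1)\theta)\in[\theta,4\theta]$. Define
$$V_1=x_1,\qquad V_{i+1}=V_i+\delta_i\Big(x_2-\frac i{2G}\Big).$$
Each $V_i$ is an affine function of $x^\top\beta_i$ with slope in $[1,2]$.

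Fix a smooth nondecreasing $\Psi$ that is the identity on $[-2,2]$ and is constant on each side of $[-3,3]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported on $[0,1]$, equal to one on $[1/3,2/3]$, with $|\chi'|\le4$. For $r\le G$, set
$$\begin{aligned}
g_{2r-1}&=\tfrac12+32K\Delta\,\Psi(V_{2r-1}),\\
g_{2r}&=\tfrac12+32K\Delta\,\Psi(V_{2r})+\Delta\sum_{k=0}^{K-1}\xi_{rk}\,\chi(KV_{2r}-k).
\end{aligned}$$
Any remaining arms have mean zero. The slope $32K\Delta$ dominates that of the bumps, so every link is nondecreasing. Since $\Delta K^s\le c$, the links belong to $\mathcal H_s$ for small $c$. Condition 1 of Lemma 3 holds with $n=GK$.

*Decision regions.* Let
$$E_{rk}=\Big\{KV_{2r}-k\in[\tfrac13,\tfrac23],\ \ \Big|x_2-\frac{2r-1}{2G}\Big|\le\frac1{256G}\Big\}.$$
These regions are disjoint. In the $(x_1,x_2)$ plane they have area $1/(384GK)$ and lie in $[-3,3]\times[0,1]$. Their probabilities are therefore at least $\kappa/(GK)$ for an absolute $\kappa>0$.

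On $E_{rk}$ we have $|V_{2r}-V_{2r-1}|\le1/(64K)$, and hence
$$|g_{2r}-g_{2r-1}-\xi_{rk}\Delta|\le\Delta/2 .$$
If $G>1$, the increments $V_{i+1}-V_i$ on $E_{rk}$ are at least $\theta/(4G)$ for $i\le2r-2$ and at most $-\theta/(4G)$ for $i\ge2r$. Every $j\le2G$ outside the pair therefore satisfies
$$V_j\le V_{2r-1}+\frac1{64K}-\frac1{8K},\qquad\text{so}\qquad g_j\le g_{2r-1}-\tfrac72\Delta+\Delta\le g_{2r-1}.$$
Arms with mean zero also lie below $g_{2r-1}$. Thus condition 2 holds with arm $2r$. Lemma 3 gives regret at least $\kappa c\sqrt{GKT}/8$, which proves (a) and (b).

*Part (c).* Take $K=\lfloor T^{1/(2s+1)}\rfloor$, $\Delta=c\sqrt{K/T}$, and
$$f(u)=\tfrac12+\Psi_0(u)+\Delta\sum_{k=0}^{K-1}\xi_k\chi(Ku-k).$$
Here $\Psi_0$ is a fixed, sufficiently small, smooth nondecreasing function that vanishes on $(-\infty,2]$ and is a positive constant on $[3,\infty)$. For $U\sim N(0,1)$,
$$\mathbb Ef'(U)=\mathbb E[Uf(U)]\ge\mathbb E[U\Psi_0(U)]-\Delta,$$
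which is bounded away from zero when $c$ is small. Apply Lemma 3 with arm $2$ and the regions $\{Kx^\top\beta_2-k\in[1/3,2/3],\ x^\top\beta_1\in[-1,0]\}$. $\square$

The next proof uses concentration on the sphere (Vershynin, 2018, Theorem 5.1.4). If $\beta$ is uniform on the unit sphere of $\mathbb R^d$ and $F$ is $A$-Lipschitz, then, for an absolute $c>0$,
$$\mathbb P\{F(\beta)\ge\mathbb EF+r\}\le2e^{-cdr^2/A^2}.\tag{3}$$

**Proof of Theorem 4.** Let $q=c_0/L$, and choose $z$ with $\mathbb P(N(0,1)\ge z)=q$. We first fix a small absolute $c_0$, so that in particular $z\ge2$, and then take $C_1$ large. Draw the indices independently and uniformly from the sphere, and set
$$f_i(u)=\Delta\mathbf 1\{u\ge z\}\quad(i<L),\qquad f_L=\Delta/2 .$$
Say that arm $i<L$ is *on* in round $t$ if $X_t^\top\beta_i\ge z$. A pull of that arm is a *hit* if it is on, and a *miss* otherwise.

*A tail bound.* Suppose $\|x\|^2\le(d-3)(1+z^{-2})^2$. One coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}\,e^{-(d-3)v^2/2}$. For $d\ge6$, this is at most $\sqrt2$ times the $N(0,1/(d-3))$ density. With $Z\sim N(0,1)$, it follows that
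$$\mathbb E_\beta(\beta^\top x-z+1/z)_+\le2\,\mathbb E(Z-z+2/z)_+\le C_2q/z.\tag{4}$$
The last step uses $\mathbb E(Z-y)_+\le\varphi(y)/y^2$ and $\varphi(z-2/z)\le e^2\varphi(z)\le2e^2zq$, where $\varphi$ is the normal density. The constant $C_2$ does not depend on $c_0$. In particular, (4) gives $\mathbb P_\beta(\beta^\top x\ge z)\le C_2q$.

Put $N=\lfloor qT\rfloor$ and $n=\lceil2C_2qN\rceil$. Our choices ensure that $d\le n\le N/4$ and $n\asymp T/L^2$.

*Typical contexts.* Let $\mathcal X$ be the event that every $X_t$ satisfies the norm bound above and that
$$\Big\|\frac1n\sum_{t\in J}X_t\Big\|\le A:=1+3\sqrt{\log(eT/n)}\qquad\text{for every }J\subset[T]\text{ with }|J|=n .$$
By the chi-squared tail bound, the first requirement fails with probability at most $Te^{-d/(8z^4)}$. For the second, use $\mathbb P(\|N(0,I_d)\|>\sqrt d+r)\le e^{-r^2/2}$ and a union bound over at most $(eT/n)^n$ sets. Its failure probability is at most $e^{-3n}$. Since $z^2=O(\log L)$, we obtain $\mathbb P(\mathcal X)\ge0.99$. Note also that $A^2=O(\log L)$.

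*Hits are hard to find.* Fix $i<L$. Condition on a context sequence in $\mathcal X$, on the other indices, and on the policy's internal randomness. Let $F_i$ be the event that at least $n$ of the first $N$ pulls of arm $i$ are hits, counting all its pulls if there are fewer than $N$.

Let $\mathbb Q$ be the law obtained by replacing $f_i$ with zero. Under $\mathbb Q$, the set $\mathcal S$ of rounds containing these pulls is independent of $\beta_i$. If $|\mathcal S|<n$, then $F_i$ fails. Otherwise define
$$F(\beta)=\max_{J\subset\mathcal S,\,|J|=n}\frac1n\sum_{t\in J}\beta^\top X_t\ \le\ z-\frac1z+\frac1n\sum_{t\in\mathcal S}(\beta^\top X_t-z+1/z)_+ .$$
This function is $A$-Lipschitz, and (4) gives $\mathbb E_\beta F\le z-1/(2z)$. The event $F_i$ implies $F(\beta_i)\ge z$. By (3),
$$\mathbb Q(F_i)\le e^{-\rho},\qquad\rho=c_3d/\log^2L,$$
for a small absolute $c_3$. We may arrange that $20\le\rho\le d$. Choose $\Delta^2=\rho/(10n)\le1$.

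Stop the experiment at the $n$th hit of arm $i$, or at time $T$ if there is no such hit. The event $F_i$ is determined by $\beta_i$ and the stopped history. The reward laws under $\mathbb P$ and $\mathbb Q$ differ only at hits. Hence the stopped joint laws satisfy $\mathrm{KL}(\mathbb P\|\mathbb Q)\le n\Delta^2/2=\rho/20$. By data processing,
$$\mathbb P(F_i)\le\frac{\rho/20+\log2}{\rho}\le0.1 .$$

*Regret.* Remove the conditioning. The number of rounds in which $i$ is on is $\mathrm{Bin}(T,q)$, so it is at least $3N/4$ with probability at least $0.99$.

Given contexts in $\mathcal X$, the expected number of rounds in which $i$ and another arm are both on is at most $TL(C_2q)^2\le2c_0C_2^2N$. For small $c_0$, this number exceeds $N/4$ with probability at most $0.01$.

Let $\mathcal A$ be the event that all pairwise inner products of indices are at most $1/2$. It has probability at least $1-L^2e^{-d/8}\ge0.99$, and it implies (M4) with $\theta=1$.

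So with probability at least $0.8$, the event $\mathcal A$ holds, $F_i$ fails, and $i$ is the only arm on in at least $N/2$ rounds. Let $K_i$ count the misses of arm $i$, plus the rounds in which it is the only arm on but is not pulled. On the preceding event there are two cases:

- If arm $i$ is pulled at least $N$ times, it has at least $N-n$ misses.
- Otherwise it has fewer than $n$ hits in total, so it is passed over in at least $N/2-n$ rounds in which it alone is on.

In both cases $K_i\ge N/4$.

A round counted once in $\sum_iK_i$ costs at least $\Delta/2$. A round counted twice is a miss while another arm is on, and costs $\Delta$. No round is counted more often. Therefore
$$\mathbb E[R_T\mathbf 1_{\mathcal A}]\ge\frac\Delta2\sum_{i<L}\mathbb E[K_i\mathbf 1_{\mathcal A}]\ge\frac{(L-1)N\Delta}{10}\ge\frac{cL\sqrt{dT}}{\log L}.$$
Some configuration in $\mathcal A$ has at least this expected regret. $\square$

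**Proof of Corollary 3.** Both upper bounds follow from Corollary 1. For the lower bounds it suffices to treat the two summands separately. Note that $\mathfrak R$ is nonincreasing in $\theta$.

For (i), start from a feasible configuration and move one index continuously toward another until the smallest pairwise angle equals $\theta$. Theorem 3(a) with $s=1$ gives the term $\min\{\sqrt{T/\theta},T^{2/3}\}$, which is at least $\sqrt T$.

Put $d'=\lfloor d/(C_1L^2)\rfloor$. If $d'\ge C_1\log^2L\log T$, apply Theorem 4 in the first $d'$ coordinates. The other coordinates are independent noise that a policy could simulate, so this gives the term $\sqrt{dT}$. Otherwise $d=O(\log T)$, and that term is already covered up to logarithms.

For (ii), Theorem 3(b) with $s=1$ gives the term $L\sqrt{T/\theta}$. If $d\ge C_1\log^2L\log T$, Theorem 4 gives the term $L\sqrt{dT}$ up to a logarithm. Otherwise $L\sqrt{dT}\le CL\sqrt{T/\theta}\,\log^{3/2}T$. $\square$
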